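# Exact Tests for the Partition in Combined Smoothing Spline and Conditional Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semiparametric graphical models treat some variables flexibly and the rest as conditionally Gaussian. In practice the two blocks are chosen by marginal normality tests, which have exact size but address the wrong hypothesis. We ask whether the right hypothesis has an exact test when the $d$ candidate variables outnumber the $n$ observations and their linear interactions are unrestricted. With one analytic main effect per variable, an exact test with nontrivial power exists if and only if $d\le\binom{n-1}{2}+1$. For spline ANOVA bases of bounded degree and $n\gtrsim\sqrt{d\log d}$, the conditional test detects coefficients of order $(1/n+d/n^2)^{1/2}$, and no exact test improves this rate. An explicit estimator attains the same rate and recovers the partition from $O(\sqrt d\,\log^{3/2}d)$ observations. Neither sparsity nor weak dependence is assumed. In this generality, no procedure succeeds with $o(d^{1/4})$ observations.

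## 1 Introduction

Gaussian graphical models scale to many variables but can describe them poorly. Smoothing spline ANOVA (SS ANOVA) density models are more flexible but are hard to fit in high dimension (Gu 2013). Luo, Liu and Wang (2019) joined the two in their combined smoothing spline and conditional Gaussian graphical (cSScGG) model. It uses an SS ANOVA density for one block of variables and a Gaussian linear model for the other block given the first.

Their theory takes the partition as known. In their simulations, an unknown partition is estimated by ranking marginal Shapiro–Wilk p-values. However, membership in the Gaussian block is a conditional property. An exactly normal variable may need the nonparametric block, and a non-normal variable may not. The obvious repair is to regress each variable on the others and examine the residuals. Once $d\ge n$, these residuals vanish.

Exact tests are usually obtained by conditioning on a sufficient statistic (Lehmann and Romano 2005). For Gaussian data this leads to rotation tests (Langsrud 2005) and conditional knockoffs (Huang and Janson 2020). Lin, Li, Tian and Huang (2023) gave exact goodness-of-fit tests for high-dimensional Gaussian graphical models. They rotate one residual vector at a time, so the degree of the rotated variable must be below $n$. Barber and Janson (2022) described several models in which conditioning leaves no power. In our problem the graph may be complete, and the other variables may be non-Gaussian under the null hypothesis.

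Estimation methods face a related limit. High-dimensional guarantees for score matching (Lin, Drton and Shojaie 2016; Yu, Gupta and Kolar 2020) and SS ANOVA neighborhood selection (Dong and Wang 2022) concern sparse graphs. Non-Gaussian component analysis (Blanchard et al. 2006; Diederichs et al. 2010) allows a dense Gaussian factor. It removes that factor by whitening or by orthogonality to linear functions, and both operations degenerate when $d\ge n$.

We show that the capacity of an exact test is quadratic in the sample size. Rotations of the $n$ observations that preserve the sample mean and covariance have $\binom{n-1}{2}$ degrees of freedom, however many variables there are. Each non-Gaussian nuisance coefficient consumes one of them. We prove that this count gives the exact existence threshold, and we determine the optimal detection rate. To our knowledge, these are the first guarantees for this problem with $n\ll d$ that require neither sparsity nor weak dependence.

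Several tools are borrowed. Estimating a natural parameter by a divergence is the idea of Rugh (1997), and its variance comes from a second-order Stein identity (see Bellec and Zhang 2021). Our auxiliary Gaussian conditioning is in the spirit of Bauerschmidt and Bodineau (2019). We use it for a smoothed analysis of tensor products, a theme of Bhaskara et al. (2014). One half of the existence theorem adapts the dimension count of Sontag (2002) and Amir et al. (2023). The lower bounds draw on independent component analysis (see Auddy and Yuan 2025) and on the critical Curie–Weiss model (Ellis and Newman 1978).

Section 2 sets out the model and the test, and Section 3 constructs the estimator. Section 4 states the results and their limits. All proofs are in the appendices.

## 2 Exact Tests with cSScGG Models

### 2.1 Semiparametric Density Models and the Partition

Let $X\in\mathbb R^d$ contain every variable that may be non-Gaussian. Let $Y\in\mathbb R^p$ contain those known to be conditionally Gaussian, with $p=0$ if nothing is known. Assume $Y\mid X=x\sim \mathrm N(\nu-\Lambda^{-1}\Theta^Tx,\Lambda^{-1})$ and

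$$f(x)\propto\exp\Big\{b^Tx-\tfrac12x^TKx+\sum_{a=1}^D\theta_a\phi_a(x)\Big\}.\tag{1}$$

The $\phi_a$ are known basis functions for main effects and interactions. Each is $C^2$, has bounded second derivatives, and depends on a nonempty set $\mathcal I_a$ of variables. The vector $b$, the symmetric matrix $K$ and the vector $\theta$ range over all values that make (1) integrable. A dense $K$ is natural, because integrating out $Y$ contributes $x^T\Theta\Lambda^{-1}\Theta^Tx/2$ even when the joint graph is sparse.

The joint log density differs from $\log f(x)$ by a quadratic function. Hence a set of variables $X_k$ can be moved to the Gaussian block exactly when each corresponding $\partial_k\log f$ is affine. Under Assumption 2 below, the smallest nonparametric block is therefore

$$\mathcal S=\bigcup_{a:\,\theta_a\ne0}\mathcal I_a .$$

We call the case $D=d$, $\phi_k(x)=h(x_k)$ the *additive model with basis $h$*. There, $\theta_k=0$ says precisely that $X_k$ can be moved.

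Marginal tests can err in both directions. Take $h=\log\cosh$ and

$$f(x)\propto \exp\{-[x_1^2+(x_2-x_1)^2+(x_3-x_2)^2]/2\}\,\cosh x_2/\cosh x_1,$$

so that $\mathcal S=\{1,2\}$. Integration gives $X_1\sim \mathrm N(0,1)$. Also $X_3=X_1+\sigma+\mathrm N(0,2)$ with an independent last term, where $\sigma=\pm1$ and $\mathbb E(\sigma\mid X_1)=\tanh X_1$. The cumulant generating function of $X_3$ is $3t^2/2+O(|t|)$, while its variance exceeds $4$. Thus $X_3$ is not normal.

### 2.2 The Conditional Test

Let $\mathbf X$ be the $n\times d$ data matrix, with iid rows $X^{(i)}$ and columns $\mathbf x_k$. A possibly randomized test $\varphi$ of $\theta_a=0$ is *exact*, or similar, at level $\alpha\in(0,1)$ if $\mathbb E\varphi=\alpha$ under every null distribution. Any exactly uniform p-value gives such a test.

The observations on $Y$ can be ignored. Averaging an exact test over $Y\mid X$, at any fixed $(\nu,\Lambda,\Theta)$, gives an exact test based on $\mathbf X$ with the same power at that value. None of our results depends on $p$.

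Define

$$T_a=\sum_{i=1}^n\phi_a(X^{(i)}),\qquad S_a=\big(\mathbf X^T\mathbf 1,\ \mathbf X^T\mathbf X,\ (T_{a'})_{a'\ne a}\big).$$

The null model is an exponential family whose parameter space contains an open set. Hence $S_a$ is complete and sufficient for it, and $\varphi$ is exact if and only if

$$\mathbb E_0(\varphi\mid S_a)=\alpha\quad\text{a.s.}\tag{2}$$

The conditional law of $T_a$ given $S_a$ is its null conditional law tilted by $e^{\theta_aT_a}$. The *conditional test* rejects when $T_a$ exceeds its conditional upper $\alpha$ quantile $t_\alpha(S_a)$, and randomizes at equality to satisfy (2). It is most powerful among exact tests against every $\theta_a>0$ (Lehmann and Romano 2005, Chapter 4). For negative alternatives, replace $\phi_a$ by $-\phi_a$.

This construction is classical. The question is how much information survives the conditioning, since $S_a$ can have many more entries than the data matrix.

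## 3 Partition Estimation by Rotating the Sample

Write $\operatorname{sk}(U)=(U-U^T)/2$ and $W_a=\operatorname{sk}(\nabla T_a\,\mathbf X^T)$, where $\nabla T_a$ is the $n\times d$ gradient. Suppose that $A^T=-A$ and $A\mathbf 1=0$. In the direction $A\mathbf X$, the derivatives of $\mathbf X^T\mathbf 1$ and $\mathbf X^T\mathbf X$ vanish, and that of $T_a$ is $\langle W_a,A\rangle$. We seek a rotation that changes $T_a$ alone and avoids directions of large variation in the data.

Let $\Phi$ have as columns all $\mathbf x_k$ and all vectors $(\partial_k\phi_a(X^{(i)}))_{i\le n}$ with $k\in\mathcal I_a$. Put $\mu=n+d$, $\Pi_0=I-\mathbf 1\mathbf 1^T/n$, and

$$M=\Pi_0\big(I+\Pi_0\Phi\Phi^T\Pi_0/\mu\big)^{-1}\Pi_0,\qquad G_{aa'}=\langle W_a,MW_{a'}M\rangle .$$

Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $\chi=\chi_0(\operatorname{tr}G^{-1}/D)$ and define

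$$A_a=\sum_{a'}(G^{-1})_{aa'}MW_{a'}M,\qquad v_a=\chi A_a\mathbf X,\qquad \hat\theta_a=-\sum_{i,k}\frac{\partial (v_a)_{ik}}{\partial \mathbf X_{ik}}.\tag{3}$$

Set $\chi=0$ and $v_a=0$ when $G$ is singular. The field $v_a$ is $C^1$, and by construction

$$\partial_{v_a}S_a=0,\qquad \partial_{v_a}T_a=\chi .\tag{4}$$

Thus the log likelihood has derivative $\chi\theta_a$ along $v_a$, whatever $b$ and $K$ are. Integration by parts makes $\hat\theta_a$ nearly unbiased. It is computed in polynomial time by matrix operations, without estimating $K$ or a normalizing constant.

To estimate the partition, split the data into equal batches and let $\tilde\theta_a$ be a median of the batch estimates. For a threshold $\tau$, let $\hat{\mathcal S}$ be the union of the sets $\mathcal I_a$ with $|\tilde\theta_a|>\tau$.

## 4 Theoretical Analysis

### 4.1 Notations and Assumptions

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Let $L,B\ge1$ and

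$$\epsilon_n=\Big(\frac1n+\frac d{n^2}\Big)^{1/2}=\frac{\sqrt\mu}{n}.$$

**Assumption 1** (Local basis). For each $k$, at most $B$ of the sets $\mathcal I_a$ contain $k$, and their union $\mathcal N_k$ has at most $L$ elements. Also $|\nabla\phi_a(0)|\le B$ and $\|\nabla^2\phi_a\|\le B$.

**Assumption 2** (Separation from quadratics). For every $k$, every $\gamma\in\mathbb R^D$ and every affine function $\ell$,

$$2^{-d}\int_{[-1,1]^d}\Big(\sum_a\gamma_a\partial_k\phi_a-\ell\Big)^2dx\ \ge\ \frac1B\sum_{a:\,k\in\mathcal I_a}\gamma_a^2 .$$

**Assumption 3** (Scale). $\|\nabla^2\log f\|\le L$, $\ \max_k\mathbb E\exp(X_k^2/L)\le2$, and $\max_a|\theta_a|\le B$.

The first two assumptions concern only the basis. For example, take $C^2$ functions $h_1,\dots,h_r$ that are bounded with their first two derivatives, and such that $1,x,x^2,h_1,\dots,h_r$ are linearly independent on $[-1,1]$. Both assumptions hold for the main effects $h_j(x_k)$ together with the products $h_j(x_k)h_{j'}(x_l)$ along a candidate graph of bounded degree.

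Assumption 3 requires no log-concavity, functional inequality or bound on the covariance spectrum. Every entry of $K$ and $\theta$ may be nonzero.

Below, $C_L$ depends only on $L$. The constants $C$ and $C_1$ are at most $C_L$ times an absolute power of $B$, and $C$ may change between occurrences. Our sample size condition is

$$n^2\ge C_1(n+d)\log(n+d).\tag{5}$$

### 4.2 Existence and Power of Exact Tests

**Theorem 1.** *Consider the additive model with a real analytic basis $h$ that is not a polynomial of degree at most two, and let $n\ge3$.*

1. *If $d>\binom{n-1}2+1$, every exact level $\alpha$ test of $\theta_1=0$ has power exactly $\alpha$ at every alternative.*
2. *If $d\le\binom{n-1}2+1$, the conditional test has power greater than $\alpha$ whenever $\theta_1>0$.*

**Remark 1:** The gene expression data considered by Luo, Liu and Wang (2019) have $n=118$ observations on 795 genes. Regression residuals vanish from 118 genes on, whereas Theorem 1 allows $d\le6787$. The next two theorems quantify the available power.

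**Theorem 2.** *Under Assumptions 1–3 and (5), let $\theta_a>0$ and $\alpha,\beta\in(0,1/2]$. The conditional test of $\theta_a=0$ has power at least*

$$1-\beta-C\,\frac{\epsilon_n}{\theta_a}\log\frac1{\alpha\beta}.$$

**Theorem 3.** *In the additive model with $h=\log\cosh$, consider the alternative $b=0$, $K=I$, $\theta_1\in(0,1/2]$, $\theta_2=\dots=\theta_d=1$. For all $n$ and $d$, every exact level $\alpha$ test of $\theta_1=0$ has power at most $\alpha+C\theta_1/\epsilon_n$, with $C$ absolute.*

**Remark 2:** i) These alternatives satisfy Assumptions 1–3 with absolute constants. Throughout the range (5), $\epsilon_n$ is therefore the minimax detection rate of exact tests, with no logarithmic gap.

ii) The rate is parametric for $d\lesssim n$ and is $\sqrt d/n$ beyond that. Theorem 1 shows that (5) cannot be weakened by more than its logarithm.

### 4.3 Convergence Rates for Estimation

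We allow a remainder in (1) so that the result also applies to spline approximations.

**Theorem 4.** *Suppose that the exponent in (1) contains an additional $C^2$ term $r(x)$ with $|\nabla r|\le r_*$. Under Assumptions 1–3 and (5),*

$$\max_a\mathbb E(\hat\theta_a-\theta_a)^2\le C\Big(\frac1n+\frac d{n^2}\Big)(1+nr_*^2).$$

**Corollary 1.** *In model (1), under Assumptions 1–3, suppose that every nonzero $|\theta_a|$ is at least $2\tau$. Use $\lceil8\log(D/\beta)\rceil$ batches whose size $n_0$ satisfies (5) and $C\epsilon_{n_0}\le\tau$. Then $\mathbb P(\hat{\mathcal S}=\mathcal S)\ge1-\beta$. For fixed $L,B,\tau,\beta$, a total of $O(\sqrt d\log^{3/2}d)$ observations suffices.*

**Corollary 2.** *Let $\log f$ be a quadratic function plus $\sum_k\eta_k(x_k)+\sum_{(k,l)\in E}\eta_{kl}(x_k,x_l)$, where $E$ is a known graph of degree at most $L-1$. Suppose that each component vanishes outside $[-\frac12,\frac12]$ or its square, and has derivatives up to order $s\ge3$ bounded by $L$. Assume the first two bounds of Assumption 3. There are an absolute $C_2$ and a constant $C'=C'(L,s)$ such that, if $n^2\ge C'\mu^{1+C_2/s}$, each component $\eta$ has a spline estimate with*

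$$\mathbb E\sup|\hat\eta-\eta|^2\le C'\mu^{C_2/s}\epsilon_n^2 .$$

For any $\delta>0$, sufficiently smooth components can thus be estimated consistently from $d^{1/2+\delta}$ observations. Some power of $d$ is necessary even if exactness is abandoned.

**Theorem 5.** *There are absolute $L,B$ and a main-effect basis satisfying Assumptions 1 and 2 with the following property. Suppose $n=o(d^{1/4})$. Every test of $\theta_1=0$ with level at most $\alpha$ over the null laws satisfying Assumption 3 has power at most $\alpha+o(1)$ at a law with $\theta_1=1$ satisfying that assumption.*

**Remark 3:** Our optimality statement concerns exact tests. For unrestricted procedures we locate the sample size exponent only between $1/4$ and $1/2$. The candidate graph for nonlinear interactions must be given and have bounded degree. Finally, we make no complexity claim for computing $t_\alpha(S_a)$; the estimator (3) does not need it.

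## References

Amir, T., Gortler, S., Avni, I., Ravina, R. and Dym, N. (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*.

Auddy, A. and Yuan, M. (2025). Large-dimensional independent component analysis: statistical optimality and computational tractability. *Ann. Statist.*

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.*

Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*

Bhaskara, A., Charikar, M., Moitra, A. and Vijayaraghavan, A. (2014). Smoothed analysis of tensor decompositions. *STOC*.

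Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V. and Müller, K.-R. (2006). In search of non-Gaussian components of a high-dimensional distribution. *JMLR*.

Diederichs, E., Juditsky, A., Spokoiny, V. and Schütte, C. (2010). Sparse non-Gaussian component analysis. *IEEE Trans. Inform. Theory*.

Dong, H. and Wang, Y. (2022). Nonparametric neighborhood selection in graphical models. *JMLR*.

Ellis, R. S. and Newman, C. M. (1978). Limit theorems for sums of dependent random variables occurring in statistical mechanics. *Z. Wahrsch. Verw. Gebiete*.

Gu, C. (2013). *Smoothing Spline ANOVA Models*, 2nd ed. Springer.

Huang, D. and Janson, L. (2020). Relaxing the assumptions of knockoffs by conditioning. *Ann. Statist.*

Huang, D. and Tropp, J. A. (2021). Nonlinear matrix concentration via semigroup methods. *Electron. J. Probab.*; arXiv:2006.16562.

Langsrud, Ø. (2005). Rotation tests. *Stat. Comput.*

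Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

Lin, L., Drton, M. and Shojaie, A. (2016). Estimation of high-dimensional graphical models using regularized score matching. *Electron. J. Stat.*

Lin, X., Li, W., Tian, F. and Huang, D. (2023). Goodness-of-fit tests for high-dimensional Gaussian graphical models via exchangeable sampling. arXiv:2312.01815.

Luo, R., Liu, A. and Wang, Y. (2019). Combining smoothing spline with conditional Gaussian graphical model for density and graph estimation. arXiv:1904.00204.

Milnor, J. (1965). *Topology from the Differentiable Viewpoint*. University Press of Virginia.

Rugh, H. H. (1997). Dynamical approach to temperature. *Phys. Rev. Lett.*

Schumaker, L. (2007). *Spline Functions: Basic Theory*, 3rd ed. Cambridge University Press.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*

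Yu, M., Gupta, V. and Kolar, M. (2020). Simultaneous inference for pairwise graphical models with generalized score matching. *JMLR*.

## Appendix A: Calculation of the Variance

This appendix uses Assumptions 1–3 but not the form (1) of the density.

A dot denotes the derivative with respect to one entry $\mathbf X_{ik}$, and $\sum_\bullet$ sums over all $nd$ entries. Write $W\gamma=\sum_a\gamma_aW_a$, with adjoint $W^*$. Let $\kappa$ be the largest column norm of $\Phi$. By Assumption 1, $D\le Cd$, $\Phi$ has at most $Cd$ columns, and $\mathbf X\mapsto\Phi$ is $C$-Lipschitz.

The ridge regression identity

$$z^TMz=\min_{t,w}\big\{|z-t\mathbf 1-\Phi w|^2+\mu|w|^2\big\}\tag{A.1}$$

gives $0\preceq M\preceq I$ and $\|M^{1/2}\Phi\|^2\le\mu$.

**Lemma 1.** *For $\gamma\in\mathbb R^D$, an antisymmetric matrix $A$ and an orthogonal projection $\Pi$,*

$$\sum_\bullet|\dot W\gamma|^2\le Cn\kappa^2|\gamma|^2,\qquad \sum_\bullet|\dot W^*A|^2\le C|A\Phi|^2,$$

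$$\sum_\bullet\big|W^*\big(\Pi(\dot W\gamma)\Pi\big)\big|^2\le C\kappa^4\|\Pi\Phi\|^2|\gamma|^2 .$$

*Proof.* Let $\mathcal C_a$ consist of the columns $\mathbf x_l$ and $\partial_l\phi_a(\mathbf X)$ of $\Phi$, for $l\in\mathcal I_a$. It has at most $2L$ members, and each column belongs to at most $B$ such sets. Differentiation in $\mathbf X_{ik}$ gives

$$\dot W_a=\operatorname{sk}(e_iy_{aik}^T),\qquad y_{aik}=\sum_l\partial_k\partial_l\phi_a(X^{(i)})\,\mathbf x_l-\partial_k\phi_a(\mathbf X).$$

The vector $y_{aik}$ is zero unless $k\in\mathcal I_a$. It is a combination of members of $\mathcal C_a$ with coefficients at most $B$ in absolute value. Cauchy–Schwarz gives the first bound. It also gives the second, because $\langle\dot W_a,A\rangle=e_i^TAy_{aik}$.

Entry $a'$ of $W^*(\Pi\operatorname{sk}(e_iy^T)\Pi)$ is $e_i^T\Pi W_{a'}\Pi y$. The third sum is therefore at most

$$C\sum_a\gamma_a^2\sum_{y\in\mathcal C_a}\sum_{a'}|W_{a'}\Pi y|^2 .$$

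Since $|W_{a'}\Pi y|\le\kappa\sum_{y'\in\mathcal C_{a'}}|y'^T\Pi y|$, the innermost sum is at most $C\kappa^2|\Phi^T\Pi y|^2\le C\kappa^4\|\Pi\Phi\|^2$. ∎

**Lemma 2** (Control of derivatives). *Suppose $\lambda=\lambda_{\min}(G)>0$, and put $\Omega=\lambda^{-1}+(n\kappa^2+\mu)\lambda^{-2}$. Then*

$$|v_a|^2+\sum_\bullet|\dot v_a|^2\le C\mu\,\Omega\,(1+\lambda^{-2}).$$

*Proof.* Define $J\gamma=M^{1/2}(W\gamma)M^{1/2}$, so that $G=J^*J$. Take $\gamma=G^{-1}e_a$, $A_0=J\gamma$ and $A=A_a=M^{1/2}A_0M^{1/2}$. Then

$$|\gamma|\le\lambda^{-1},\qquad |A|^2\le|A_0|^2=(G^{-1})_{aa}\le\lambda^{-1},\qquad |A\mathbf X|^2\le|A\Phi|^2\le\mu/\lambda .$$

We have $\dot M=M^{1/2}HM^{1/2}$, where

$$H=-\mu^{-1}M^{1/2}(\dot\Phi\Phi^T+\Phi\dot\Phi^T)M^{1/2}.$$

The linear map $U\mapsto Q_1UQ_2$ has Hilbert–Schmidt norm $|Q_1||Q_2|$. Using the Lipschitz bound on $\Phi$, together with $|M^{1/2}|^2\le n$ and $|M^{1/2}\Phi|^2\le n\mu$, we obtain

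$$\sum_\bullet|HA_0|^2\le C\mu^{-2}\,n\mu\,|A_0|^2\le C/\lambda.$$

Set $R=M^{1/2}(\dot W\gamma)M^{1/2}+HA_0+A_0H$. By Lemma 1,

$$\sum_\bullet\big(|R|^2+\lambda^{-1}|\dot W^*A|^2\big)\le C\Omega.\tag{A.2}$$

Differentiating $A=M(W\gamma)M$ and $W^*A=e_a$ gives

$$\dot A=M^{1/2}(R+J\dot\gamma)M^{1/2},\qquad \dot\gamma=-G^{-1}(\dot W^*A+J^*R).$$

Now $R+J\dot\gamma=(I-JG^{-1}J^*)R-JG^{-1}\dot W^*A$. The first operator is an orthogonal projection, and $\|JG^{-1}\|^2=1/\lambda$. Thus (A.2) gives $\sum_\bullet|\dot A\mathbf X|^2\le C\mu\Omega$. Also $\sum_\bullet|A\dot{\mathbf X}|^2=d|A|^2\le\mu/\lambda$.

Finally, the derivative of $(G^{-1})_{aa}$ is $\dot\gamma_a=-\gamma^T\dot W^*A-\langle A_0,R\rangle$. Applying (A.2) and averaging over $a$ gives $|\nabla\chi|^2\le C\Omega/\lambda$. The product rule completes the proof. ∎

The main step is to show that $G$ is large even when $D$ is nearly $n^2$. We use Theorem 3.2 and Section 2.12.2 of Huang and Tropp (2021). Let a law have density proportional to $e^{-V}$ with $\nabla^2V\succeq LI$. Let $Q$ be a $C^1$ function with symmetric matrix values, such that $Q$ and its derivatives have polynomial growth. Then, for every integer $q\ge1$,

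$$\big(\mathbb E\operatorname{tr}|Q-\mathbb EQ|^{2q}\big)^{1/2q}\le\sqrt{\frac{2q-1}L}\ \Big(\mathbb E\operatorname{tr}\Big(\sum_\bullet\dot Q^2\Big)^q\Big)^{1/2q}.\tag{A.3}$$

In (A.3) only, $|\cdot|$ is the matrix absolute value.

**Lemma 3** (Control of the smallest eigenvalue). *Under (5), with probability at least $1-\mu^{-20}$ we have $\lambda_{\min}(G)\ge n^2/C$, $\kappa^2\le Cn$ and $\chi=1$.*

*Proof. Step 1: conditioning.* Obtain $\Xi$ by adding independent $\mathrm N(0,1/(2L))$ noise to every entry of $\mathbf X$. Write $\mathbb E'$ and $\|\cdot\|_{(r)}$ for expectation and $L^r$ norm given $\Xi$. Given $\Xi$, the rows are independent, and their negative log densities have Hessians between $LI$ and $3LI$. The same Hessian bounds hold after conditioning further on any coordinates.

We use three standard facts about such laws.

- Lipschitz functions have Gaussian concentration (Bakry, Gentil and Ledoux 2014).
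- The covariance is at least $I/(3L)$, by the Cramér–Rao inequality.
- In dimension at most $L$, the density is at least $C_L^{-1}\exp(-C_L|x-\bar x|^2)$, where $\bar x$ is the mean. To see this, expand about the mode, which lies within distance one of the mean.

Jensen's inequality gives $\mathbb E\exp(\mathbb E'|\mathbf x_k|^2/L)\le2^n$. So, outside an event of probability $de^{-n}$,

$$\mathbb E'|\mathbf x_k|^2\le2Ln\quad\text{for all }k.\tag{A.4}$$

Fix such a $\Xi$. Every column $y$ of $\Phi$ then has $\mathbb E'|y|^2\le Cn$, so $|\mathbb E'\Phi|^2\le Cnd$. Let $\Pi$ project onto the orthogonal complement of $\mathbf 1$ and the leading $\lfloor n/8\rfloor$ left singular vectors of $\mathbb E'\Phi$. Then $\operatorname{tr}\Pi\ge3n/4$ and $\|\Pi\mathbb E'\Phi\|^2\le C\mu$. The projection $\Pi$ depends only on $\Xi$.

Put $\rho=\|\Pi\Phi\|$ and $q=\lceil11\log\mu\rceil$. By (5), $q\le n$. Apply Gaussian concentration to the column norms of $\Phi$, and to its bilinear forms on nets of the two unit spheres. Union bounds give

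$$\|\rho\|_{(4q)}\le C\sqrt\mu,\qquad\|\kappa\|_{(8q)}\le C\sqrt n.\tag{A.5}$$

*Step 2: the conditional mean.* Define $J_0\gamma=\Pi(W\gamma)\Pi$ and $\bar G=\mathbb E'J_0^*J_0$. Fix $\gamma$ and put $u_i=\sum_a\gamma_a\nabla\phi_a(X^{(i)})$. Then

$$J_0\gamma=\sum_{i<j}w_{ij}\,\Pi(e_ie_j^T-e_je_i^T)\Pi,\qquad w_{ij}=\tfrac12\big(u_i^TX^{(j)}-u_j^TX^{(i)}\big).$$

Let $w_{ij}^\circ$ be $w_{ij}$ with all four vectors centered under $\mathbb E'$. Keeping only the second-order terms of the Hoeffding decomposition gives

$$\gamma^T\bar G\gamma\ge\sum_{i\ne j}(\Pi_{ii}\Pi_{jj}-\Pi_{ij}^2)\,\mathbb E'(w_{ij}^\circ)^2 .$$

Let $\xi_i$ be the residual of $u_i$ after affine regression on $X^{(i)}$ under $\mathbb E'$. Then $2w_{ij}^\circ$ equals $\xi_i^T(X^{(j)}-\mathbb E'X^{(j)})$ plus a term that is affine in $X^{(i)}$ for fixed $X^{(j)}$. These two terms are orthogonal, so $\mathbb E'(w_{ij}^\circ)^2\ge\mathbb E'|\xi_i|^2/(12L)$. Summing over $j$ yields

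$$\gamma^T\bar G\gamma\ge\frac{\operatorname{tr}\Pi-1}{12L}\sum_k\sum_i\Pi_{ii}\,\mathbb E'\xi_{ik}^2 .$$

Condition further on the coordinates of row $i$ outside $\mathcal N_k$. Then $\xi_{ik}$ is $\sum_a\gamma_a\partial_k\phi_a$ minus an affine function. The density lower bound, Assumption 2 and Jensen's inequality give

$$\mathbb E'\xi_{ik}^2\ge C^{-1}\exp\big(-C_L\,\mathbb E'|X^{(i)}_{\mathcal N_k}|^2\big)\sum_{a:\,k\in\mathcal I_a}\gamma_a^2 .$$

By (A.4), at least $n/2$ indices $i$ satisfy $\mathbb E'|X^{(i)}_{\mathcal N_k}|^2\le4L^2$. Their weights $\Pi_{ii}$ sum to at least $n/4$, because $\sum_i(1-\Pi_{ii})\le n/4$. Hence $\bar G\succeq n^2I/C$.

*Step 3: concentration.* Let $F=J_0\bar G^{-1/2}$ and $Q=F^*F$, so that $\mathbb E'Q=I$. Derivatives are taken with $\Xi$ fixed. For a unit vector $z$, the last two bounds of Lemma 1 give

$$\sum_\bullet|\dot Qz|^2\le2\sum_\bullet|\dot F^*Fz|^2+2\sum_\bullet|F^*\dot Fz|^2\le\frac{C\rho^2}{n^2}\Big(\|Q\|+\frac{\kappa^4}{n^2}\Big).$$

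Let $\zeta$ be the conditional $L^{2q}$ norm of $\|Q-I\|$, which is finite. Apply (A.3), Cauchy–Schwarz, (A.5) and $D^{1/q}\le C$ to obtain

$$\zeta^2\le Cq\mu n^{-2}(1+\zeta).$$

For a large enough $C_1$, this forces $\zeta\le1/(2e)$. By Markov's inequality, outside conditional probability $3e^{-2q}$ we have

$$J_0^*J_0\succeq\bar G/2,\qquad\rho^2\le C\mu,\qquad\kappa^2\le Cn .$$

*Step 4: comparison with $G$.* For all $z,t,w$ we have $|\Pi z|\le|z-t\mathbf 1-\Phi w|+\rho|w|$. By (A.1), $\Pi\preceq(1+\rho^2/\mu)M\preceq CM$. The expression $\operatorname{tr}(U^TM_1UM_2)$ is monotone in each positive semidefinite $M_j$. Therefore $G\succeq J_0^*J_0/C\succeq n^2I/C$.

For large $C_1$ this also gives $\chi=1$. The total failure probability is at most $de^{-n}+3\mu^{-22}\le\mu^{-20}$. ∎

**Lemma 4.** *Let $l=\sum_i\log f(X^{(i)})$ and $\delta_a=\hat\theta_a-\partial_{v_a}l$. Under (5),*

$$\mathbb E|v_a|^2+\mathbb E\delta_a^2\le C\epsilon_n^2 .$$

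*Moreover, $\mathbb E\,\partial_{v_a}g=\mathbb E\,g\delta_a$ for every $C^1$ function $g$ such that $g$ and $\partial_{v_a}g$ are bounded.*

*Proof.* On the event of Lemma 3, the bound of Lemma 2 is at most $C\mu/n^2$. Off this event, $v_a$ and its derivative vanish unless $\lambda^{-1}\le2D\le C\mu$. In that case the bound is at most $C\mu^6(1+\kappa^2)$. Since $\mathbb E\kappa^4\le C\mu^3$, Cauchy–Schwarz gives

$$\mathbb E\Big(|v_a|^2+\sum_\bullet|\dot v_a|^2\Big)\le C\epsilon_n^2+C\mu^{7.5-10}\le C\epsilon_n^2 .$$

For a smooth compactly supported field $v$, two integrations by parts give

$$\mathbb E(\operatorname{div}v+\partial_vl)^2=\mathbb E\operatorname{tr}\{(\nabla v)^2\}-\mathbb E\langle v,\nabla^2l\,v\rangle\le\mathbb E\sum_\bullet|\dot v|^2+L\,\mathbb E|v|^2 .$$

Cutoff and mollification extend this inequality to $v_a$. The last assertion follows from one integration by parts with the same cutoffs. ∎

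## Appendix B: Proofs of Theoretical Results

**Proof of Theorem 1.** Write $t(z)=\sum_ih(z_i)$ for $z\in\mathbb R^n$. Let $\mathcal G$ be the group of orthogonal matrices fixing $\mathbf 1$, which has dimension $N=\binom{n-1}2$. Let $\mathcal G_0$ be the closed subgroup on which $t(Oz)=t(z)$ for all $z$. Two data matrices have the same $\mathbf X^T\mathbf 1$ and $\mathbf X^T\mathbf X$ exactly when they differ by an element of $\mathcal G$.

*Part 1.* For $O\notin\mathcal G_0$, the function $\psi(O,z)=t(Oz)-t(z)$ is analytic in $z$ and not identically zero. At each of its zeros, some multi-index $j$ therefore satisfies $\partial_z^j\psi=0$ and $\nabla_z\partial_z^j\psi\ne0$. It follows that

$$\{(O,\mathbf x_2,\dots,\mathbf x_d):\ O\notin\mathcal G_0,\ \psi(O,\mathbf x_k)=0\text{ for all }k\ge2\}$$

is covered by countably many manifolds of dimension $N+(d-1)(n-1)$. This is less than $(d-1)n$, so the projection onto $(\mathbf x_2,\dots,\mathbf x_d)$ is a null set.

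For almost every $\mathbf X$, any matrix with the same $S_1$ is thus $O\mathbf X$ with $O\in\mathcal G_0$, and it has the same $T_1$. The conditional law of $\mathbf X$ given $S_1$ is then free of $\theta_1$. The claim follows from (2).

*Part 2.* By the Neyman–Pearson lemma, it suffices to show that $T_1$ is not almost everywhere a function of $S_1$. Suppose that it is. This property survives appending columns, so we may assume $d-1=N$.

For a nonzero $A$ in the Lie algebra of $\mathcal G$, the function $z\mapsto\langle\nabla t(z),Az\rangle$ is not identically zero. Indeed, for $i\ne j$ its mixed derivative in $z_i,z_j$ is $A_{ij}\{h''(z_i)-h''(z_j)\}$. Consequently $\mathcal G_0$ is finite, and the linear forms $A\mapsto\langle\nabla t(z),Az\rangle$ span the dual of the Lie algebra. By analyticity, for almost every $(\mathbf x_2,\dots,\mathbf x_d)$ the map

$$\Psi(O)=\big(t(O\mathbf x_k)\big)_{k\ge2}\in\mathbb R^N$$

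has nonzero Jacobian at the identity. Its image has interior, so by Sard's theorem it contains a regular value $y_0$.

The map $\Psi$ descends to the compact $N$-manifold $\mathcal G_0\backslash\mathcal G$ and is not onto. Its mod 2 degree is therefore zero, so $y_0$ has an even number of preimages there (Milnor 1965, §4). Choose preimages $O_1,O_2$ in distinct cosets, with local inverses $O_1(y),O_2(y)$. By analyticity, $t(O_1\mathbf x_1)\ne t(O_2\mathbf x_1)$ for almost every $\mathbf x_1$.

On the other hand, $\mathcal G$ preserves Lebesgue measure. By our supposition and Fubini's theorem, for almost every $\mathbf X$ the value $t(O\mathbf x_1)$ is a function of $\Psi(O)$ outside a Haar null set. Hence $t(O_1(y)\mathbf x_1)=t(O_2(y)\mathbf x_1)$ for almost every $y$ near $y_0$. Continuity gives equality at $y_0$, a contradiction. ∎

**Proof of Theorem 2.** For a smooth function $t$ and $s>0$, apply Lemma 4 to $g=\arctan\{(T_a-t(S_a))/s\}$. By (4),

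$$\mathbb E\,\frac{\chi}{1+(T_a-t(S_a))^2/s^2}\le\frac{\pi s}2\,\mathbb E|\delta_a|\le Cs\epsilon_n .$$

Every measurable function of $S_a$ is an almost sure limit of smooth ones, so this bound also holds for $t=t_\alpha$. With Lemma 3,

$$\mathbb P\big(|T_a-t_\alpha(S_a)|\le s\big)\le Cs\epsilon_n+\mu^{-20}.$$

The exponential form of the conditional law gives

$$\mathbb E\big[e^{-\theta_a(T_a-t_\alpha)}\mid S_a\big]=\frac1{\mathbb E_0[e^{\theta_a(T_a-t_\alpha)}\mid S_a]}\le\frac1\alpha .$$

Hence $\mathbb P(T_a<t_\alpha-s)\le e^{-\theta_as}/\alpha$. The test can accept only when $T_a\le t_\alpha$. Add the two bounds with $s=\theta_a^{-1}\log\{1/(\alpha\beta)\}$. The term $\mu^{-20}$ is absorbed because $\theta_a\le B$. ∎

**Proof of Theorem 3.** Constants in this proof are absolute. Let $P$ be the law of the sample under the alternative, and let $P_0$ be the same law with $\theta_1=0$. The Gaussian log-Sobolev inequality gives $\mathrm{KL}(P,P_0)\le n\theta_1^2/2$. Pinsker's inequality settles the case $d\le n$.

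Now suppose $m=d-1\ge n$. We approximately reconstruct the data from $\mathbf X^T\mathbf X$, and use the reconstruction to imitate $P$.

Put $\mathbf X_-=(\mathbf x_2,\dots,\mathbf x_d)$. Its entries are iid equal mixtures of $\mathrm N(\pm1,1)$, and it has rank $n$ almost surely. Among $n\times m$ matrices with Gram matrix $\mathbf X_-^T\mathbf X_-$, choose one that minimizes the sum of the cosines of its entries. Make this choice a measurable function of the Gram matrix. The minimizer is $R\mathbf X_-$ for a unique orthogonal $R$, which depends only on $\mathbf X_-$.

There is a signed permutation matrix $O$ with

$$|R-O|^2\le8\sum_i\big(1-\max_jR_{ij}^2\big).\tag{B.1}$$

Indeed, entries with $R_{ij}^2>1/2$ lie in distinct rows and columns. Match these entries with their signs, and match the remaining rows arbitrarily.

Let $\hat e(o)=m^{-1}\sum_{k\ge2}\cos(o^T\mathbf x_k)$, with mean $e(o)=e^{-|o|^2/2}\prod_j\cos o_j$. The series $\log\cos u=-u^2/2-u^4/12-\cdots$ has only negative coefficients and converges on $[-1,1]$. For unit vectors $o$ it follows that

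$$e(o)-e(e_1)\ge C^{-1}\Big(1-\sum_jo_j^4\Big)\ge C^{-1}\big(1-\max_jo_j^2\big).\tag{B.2}$$

Put $\Delta=\sup_{|o|\le1}|\nabla(\hat e-e)(o)|$. The sum of $\hat e$ over the rows of $R$ is at most its sum over the rows of $O$. Together with (B.1) and (B.2), this gives $|R-O|^2\le C\Delta\sqrt n\,|R-O|$.

The variable $\Delta$ is the supremum of the centered empirical means of $(w^Tz)\sin(o^Tz)$ over $|w|,|o|\le1$. Increments of these functions have sub-exponential norm at most $C(|w-w'|+|o-o'|)$. Chain along $2^{-j}$-nets, which have size at most $e^{Cjn}$. Bernstein's inequality gives

$$(\mathbb E\Delta^2)^{1/2}\le C\sum_{j\ge1}2^{-j}\Big(\sqrt{jn/m}+jn/m\Big)\le C\sqrt{n/m}.$$

Therefore

$$\mathbb E|R-O|^2\le Cn^2/m.\tag{B.3}$$

Let $t(z)=\sum_i\log\cosh z_i$, and define $\tilde P$ by $d\tilde P/dP_0\propto\exp\{\theta_1t(R\mathbf x_1)\}$. The vector $R\mathbf x_1$ is the unique solution $z$ of $(R\mathbf X_-)^Tz=\mathbf X_-^T\mathbf x_1$, so it is a function of $\mathbf X^T\mathbf X$. By (2), every exact test has rejection probability $\alpha$ under $\tilde P$.

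Under $P_0$, the column $\mathbf x_1$ is standard normal and independent of $R$. Thus $\mathbf X_-$ has the same law under $P$ and $\tilde P$. Put $U=O^TR$, so that $t(Rz)=t(Uz)$. Given $\mathbf X_-$, the two densities of $\mathbf x_1$ are proportional to

$$e^{\theta_1t(z)-|z|^2/2}\qquad\text{and}\qquad e^{\theta_1t(Uz)-|z|^2/2}.$$

The second is $\frac12$-strongly log-concave. By its log-Sobolev inequality, the conditional KL divergence is at most

$$\theta_1^2\,\mathbb E_z|U\nabla t(z)-\nabla t(Uz)|^2\le2\theta_1^2\,\mathbb E_z\big\{|(U-I)\nabla t(z)|^2+|(U-I)z|^2\big\}\le C\theta_1^2|R-O|^2 .$$

Here $z$ has the first density, under which both $z$ and $\nabla t(z)$ have independent centered entries of bounded variance. By (B.3), $\mathrm{KL}(P,\tilde P)\le C\theta_1^2n^2/m\le C\theta_1^2/\epsilon_n^2$. Pinsker's inequality finishes the proof. ∎

**Proof of Theorem 4.** By (4),

$$\hat\theta_a-\theta_a=\delta_a-(1-\chi)\theta_a+\partial_{v_a}\sum_ir(X^{(i)}).$$

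The last term is at most $\sqrt n\,r_*|v_a|$ in absolute value. Apply Lemmas 3 and 4. ∎

**Proof of Corollary 1.** By Theorem 4 and Chebyshev's inequality, each batch estimate is within less than $\tau$ of $\theta_a$ with probability at least $3/4$. By Hoeffding's inequality, the median has this property with probability at least $1-\beta/D$. Take a union bound over $a$. ∎

**Proof of Corollary 2.** Use the uniform B-splines of degree $s$ and mesh $1/m$ that are supported in $[-\frac34,\frac34]$, together with their tensor products along $E$. For $m$ large in terms of $s$, local quasi-interpolants of the components belong to this space. They have bounded coefficients, error $O(m^{-s})$ and gradient error $O(m^{1-s})$ (Schumaker 2007, Chapters 6 and 12). Thus $r_*^2\le C'dm^{2-2s}$, and Assumption 1 holds with $B=C'm^2$.

To check Assumption 2, let $g$ be the sum of the terms $\gamma_a\phi_a$ that involve $x_k$. Take $L^2$ norms on $[-1,1]^{\mathcal N_k}$. The function $g$ vanishes when $|x_k|>3/4$, and the norm of an affine function is controlled by its norm on that region. Hence

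$$\|g\|_2\le C_L\|\partial_kg\|_2\le C_L\|\partial_kg-\ell\|_2 .$$

Restricting all other variables to $(3/4,1]$ isolates the main effect. Releasing them one at a time then controls each interaction. The $L^2$ stability of B-splines gives $\sum_{a:\,k\in\mathcal I_a}\gamma_a^2\le C'm^2\|g\|_2^2$, as required.

Choose $m\asymp(nd)^{1/(2s-2)}$. Then $nr_*^2\le C'$, $m^{-2s}\le C'/n$ and $m\le C'\mu^{1/(s-1)}$. Each component has $O(m^2)$ coefficients, and the constants in Theorem 4 grow as an absolute power of $B$. That theorem gives the result, after the logarithm in (5) is absorbed into $\mu^{C_2/s}$. ∎

**Proof of Theorem 5.** Take

$$\phi_1(x)=\log\int e^{x_1u-u^2/2-u^4/12}\,du,\qquad\phi_k(x)=\log\cosh x_k\quad(k\ge2).$$

These functions are analytic and not quadratic, with second derivatives in $[0,1]$. So Assumptions 1 and 2 hold. The alternative is $b=0$, $K=I$, $\theta=(1,\dots,1)$. Its coordinates are independent, and $X_1$ has the law of $U+\mathrm N(0,1)$, where $U$ has density $\pi_\infty\propto e^{-u^4/12}$.

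For an integer $s$, put $\omega=s^{-1/4}$ and $\pi_s(u)\propto\{\cosh(\omega u)e^{-\omega^2u^2/2}\}^s$. For all $y$,

$$\log\cosh y-\frac{y^2}2\le-\frac{\min(y^2,y^4)}C,\qquad\Big|\log\cosh y-\frac{y^2}2+\frac{y^4}{12}\Big|\le Cy^6 .$$

Hence the $\pi_s$ are uniformly sub-Gaussian, and $\pi_s$ is within $C/\sqrt s$ of $\pi_\infty$ in total variation.

For a set $\mathcal J\subset\{2,\dots,d\}$ of size $s$, draw $U\sim\pi_s$. Given $U$, draw independently $X_1\sim \mathrm N(U,1)$ and, for $k\ge2$, $X_k$ with density proportional to

$$\cosh(x)\exp\{-x^2/2+\omega Ux\,1_{k\in\mathcal J}\}.$$

The factors $\cosh(\omega U)$ cancel in the joint density. Integrating out $U$ gives model (1) with

$$\theta=(0,1,\dots,1),\qquad K=I-\frac{ww^T}{1+2\sqrt s},\qquad w=e_1+\omega\mathbf 1_{\mathcal J}.$$

The eigenvalues of $K$ lie in $[1/3,1]$. These null laws and the alternative satisfy Assumption 3 with absolute constants.

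Choose $\mathcal J$ uniformly, once for the whole sample. Compare the resulting mixture with the law $P'$ that keeps $U\sim\pi_s$ but tilts no column $k\ge2$. The law $P'$ is within $Cn/\sqrt s$ of the alternative in total variation.

Condition on the $n$ latent values $\mathbf u$. The likelihood ratio of one tilted column has second moment

$$\prod_ie^{\omega^2u_i^2}\{1+\tanh^2(\omega u_i)\}\le e^{2\omega^2|\mathbf u|^2}.$$

This is at most $e$ outside an event of probability $Cn/\sqrt s$. Off that event, the conditional $\chi^2$ divergence of the mixture from $P'$ is at most

$$\mathbb E\,e^{\#(\mathcal J\cap\mathcal J')}-1\le\exp\{(e-1)s^2/(d-1)\}-1,$$

where $\mathcal J'$ is an independent copy of $\mathcal J$.

If $n=o(d^{1/4})$, choose $s$ with $n^2=o(s)$ and $s^2=o(d)$. The total variation distance between the null mixture and the alternative then tends to zero, which proves the theorem. ∎
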